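\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,times}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\norm}[1]{\|#1\|_2}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\col}[2]{\begin{pmatrix}#1\\#2\end{pmatrix}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mSig}{\bm{\Sigma}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
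\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\xt}{\tilde{\mathbf{x}}_k}
\newcommand{\At}{\tilde{\mathbf{A}}_k}

\title{\bf A Direct Analysis of Randomized\\ SVD-Truncated Least-Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boutsidis and Magdon-Ismail use randomized subspace iteration to compute an
approximation $\xt$ to the SVD-truncated solution $\vx_k=\mA_k^\dagger\vb$ of
$\min_{\vx}\norm{\mA\vx-\vb}$. Their main theorem bounds the residual of $\xt$
and its relative error. We give a short, self-contained analysis which needs
neither matrix perturbation theory nor singular value estimates for random
matrices. It rests on one identity for $\xt-\vx_k$ and on the boundedness of the
Gaussian density. The residual bound follows at full strength. The relative
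error bound is false as stated: it fails when $\vb$ is almost orthogonal to the
top $k$ left singular vectors. We prove it, with the original constants, under
an explicit condition on $\vb$, and show that this condition is the best
possible up to an absolute constant in the worst case.
\end{abstract}

\section{Introduction}

Let $\mA\in\R^{m\times n}$ have rank $\rho$, and let $\vb\in\R^m$. Small singular
values of $\mA$ make the regression
\[
\min_{\vx\in\R^n}\norm{\mA\vx-\vb}
\]
unstable, and a standard remedy is to keep only the largest $k<\rho$ of them. If
$\mA=\sum_{i=1}^{\rho}\sigma_i\vu_i\vv_i\tr$ is the SVD and $\mA_k$ is the sum of
its first $k$ terms, the resulting solution and residual are
\[
\vx_k=\mA_k^\dagger\vb=\sum_{i=1}^k\frac{\vu_i\tr\vb}{\sigma_i}\,\vv_i,
\qquad
\vr=\vb-\mA\vx_k .
\]
To avoid the SVD, Boutsidis and Magdon-Ismail~\cite{BM14} compute an
approximation $\xt$ from $p$ steps of randomized subspace iteration (see
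Section~\ref{sec:main}). Let $\gamma_k=\sigma_{k+1}/\sigma_k<1$ and
$\varepsilon,\delta\in(0,1)$, and suppose that
\begin{equation}\label{eq:p}
p\ge\frac{\ln\bigl(\varepsilon\delta\sigma_k^2/(12n\sigma_1^2)\bigr)}{\ln(\gamma_k^2)},
\qquad\text{that is,}\qquad
\frac{\gamma_k^{2p}}{\delta}\le\frac{\varepsilon\,\sigma_k^2}{12\,n\,\sigma_1^2}.
\end{equation}
Their main result~\cite[Theorem 5]{BM14} asserts that, for fixed $\mA$ and $\vb$,
with probability at least $1-e^{-2n}-2.35\delta$,
\begin{align}
\norm{\mA\xt-\vb}&\le\norm{\mA\vx_k-\vb}+\varepsilon\norm{\vb},\label{eq:res}\\
\norm{\xt-\vx_k}&\le\tfrac43\,\varepsilon\,\norm{\vx_k}.\label{eq:rel}
\end{align}

\medskip\noindent{\bf Our contributions.}
Theorem~\ref{thm:main} bounds $\norm{\xt-\vx_k}$ by a direct argument of about a
page. It gives Eqn.~\eqref{eq:res} for every $\vb$, with the same $p$ and a smaller
failure probability. Eqn.~\eqref{eq:rel} cannot be proved for every $\vb$, because
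for every $\mA$ there are right-hand sides for which it fails with probability
close to one (Theorem~\ref{thm:lower}). The missing quantity is
\begin{equation}\label{eq:mu}
\mu=\frac{\sqrt k}{n}\cdot\frac{\sigma_{k+1}\norm{\vr}}{\sigma_1^2\,\norm{\vx_k}}
\;\le\;\frac{\sqrt k}{n}\cdot\frac{\norm{\vb}}{\norm{\mA\vx_k}} .
\end{equation}
We show that the relative error is at most $(1+\mu)\varepsilon/12$. Thus
Eqn.~\eqref{eq:rel} holds exactly as stated when $\mu\le15$, and in particular when
$\norm{\mA\vx_k}\ge\frac{\sqrt k}{15n}\norm{\vb}$. Theorem~\ref{thm:lower} also shows
that $15$ cannot be replaced by $700$, for any $k$ and $n$.

\section{Related Work}

The proof in~\cite{BM14} regards the computed rank-$k$ matrix $\At$ as a
perturbation of $\mA_k$. It first bounds the distance between their column spaces,
a result from~\cite{GKB13} which is reproved in an appendix. This takes an identity
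for differences of projectors~\cite{GV12}, and tail bounds for the
largest~\cite{DS01} and the smallest~\cite{SST06} singular value of a Gaussian
matrix. It then applies Weyl's inequality, a perturbation bound for
pseudo-inverses~\cite{Ste77}, and a perturbation bound for truncated solutions
attributed to~\cite{Han87}. Our proof uses none of these six tools, and it never
estimates the distance between two subspaces. The last tool is where the restriction
on $\vb$ is lost: in the form quoted in~\cite[Lemma 8]{BM14}, its bound on the relative
error stays finite as $\vx_k\to\zero$.

The closest later work that we know of is by Ito and Jin~\cite{IJ19}. They write the
same estimator as $\mA\tr(\At\At\tr)^\dagger\vb$ and also argue by perturbation.
Theorem~4.2 in their arXiv version states a relative error bound that does not depend
on $\vb$, so the examples of Section~\ref{sec:lower} apply to it too. (Its proof uses
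the resolvent identity for the pseudo-inverses of two matrices with different ranges.)
Mor-Yosef and Avron~\cite{MA19} use principal angles to prove additive residual bounds
for a different estimator, $\mR(\mA\mR)^\dagger\vb$, where the columns of $\mR$
approximately span the top right singular space.

Three ingredients of our proof are known, and we reprove each in a few lines. The
description of $\xt$ as an orthogonal projection of $\mA^\dagger\vb$ is the basic
property of the dual least-squares method for ill-posed
problems~\cite[Section 3.3]{EHN96}. Writing the sketched subspace as the graph of a
matrix $\mH$ follows Halko, Martinsson and Tropp~\cite[Theorem 9.1]{HMT11}; see
Saibaba~\cite[Theorem 1]{Sai19} for the corresponding bounds on the right singular
space. The argument for Lemma~\ref{lem:gauss} is that of Sankar, Spielman and
Teng~\cite[Lemmas 3.2 and 4.2]{SST06}, for whom the fixed-vector estimate is the first
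step towards the smallest singular value. Our simplification comes from
Lemma~\ref{lem:identity}. It controls the error by the action of $\mH$ and $\mH\tr$ on
two \emph{fixed} vectors, so that this first step is already enough.

\section{Preliminaries}

\noindent{\em Basic Notation.}
We write the thin SVD as $\mA=\mU\mSig\mV\tr$, with $\mSig\in\R^{\rho\times\rho}$
invertible, and split it after the $k$th singular value:
$\mU=[\mU_k,\mU_{\rho-k}]$ and $\mSig=\mathrm{diag}(\mSig_k,\mSig_{\rho-k})$.
From the formula for $\vx_k$ we have $\mA\vx_k=\mU_k\mU_k\tr\vb$, and
\begin{equation}\label{eq:basic}
\sigma_k\norm{\vx_k}\le\norm{\vb},\qquad
\norm{\mU_{\rho-k}\tr\vb}\le\norm{\vr}\le\norm{\vb}.
\end{equation}
For any matrix $\mathbf{B}$, the vector $\mathbf{B}^\dagger\vb$ is the unique shortest
minimizer of $\norm{\mathbf{B}\vx-\vb}$.

\medskip\noindent{\em Gaussian Matrices.}
A matrix is \emph{Gaussian} if its entries are independent standard normal variables.
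The law of such a matrix is rotation invariant, and a square one is almost surely
invertible. We write $\chi_d$ for the length of a Gaussian vector in $\R^d$, $g$ for a
standard normal variable independent of it, and $\sim$ for equality in law. The density
of $|g|$ is at most $\sqrt{2/\pi}<0.8$, and $\mathbb{E}\chi_d\le\sqrt d$. Conditioning on
$\chi_d$ therefore gives
\begin{equation}\label{eq:tail}
\Prob\bigl\{\chi_d/|g|>\sqrt d/\delta\bigr\}
\le0.8\,\delta\,\mathbb{E}\chi_d/\sqrt d\le0.8\,\delta .
\end{equation}

\begin{lemma}\label{lem:gauss}
Let $\mG_1\in\R^{k\times k}$ and $\mG_2\in\R^{\ell\times k}$ be independent Gaussian
matrices, and let $\mT=\mG_2\mG_1^{-1}$. For fixed $\va\in\R^k$ and $\vc\in\R^\ell$,
\[
\norm{\mT\va}\sim\norm{\va}\,\chi_\ell/|g|,\qquad
\norm{\mT\tr\vc}\sim\norm{\vc}\,\chi_k/|g| .
\]
\end{lemma}
\begin{proof}
The first column of $\mG_1^{-1}$ is orthogonal to rows $2,\dots,k$ of $\mG_1$ and has
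inner product $1$ with row $1$. So its length is $1/|g|$, where $g$ is the component of
row $1$ along a unit normal to the other rows, a standard normal variable. By rotation
invariance, $\norm{\mG_1^{-1}\vw}\sim1/|g|$ for every fixed unit vector $\vw$, and the same
holds for $\mG_1\tr$. Likewise, $\mG_2$ and $\mG_2\tr$ stretch a fixed unit vector by
$\chi_\ell$ and $\chi_k$, respectively. None of these laws depends on the vector.
Conditioning on the factor of $\mT$ or $\mT\tr$ that acts first shows that the two
successive stretches are independent.
\end{proof}

\section{Main Result}\label{sec:main}

The algorithm of~\cite{BM14} takes an integer $p\ge0$ and has two steps.
\begin{enumerate}\itemsep0pt
\item Draw a Gaussian $\mS\in\R^{n\times k}$, and orthonormalize the columns of
$(\mA\mA\tr)^p\mA\mS$ to get $\mQ\in\R^{m\times k}$.
\item Return $\xt=\At^\dagger\vb$, where $\At=\mQ\mQ\tr\mA$.
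\end{enumerate}

\begin{theorem}\label{thm:main}
Let $\mA\in\R^{m\times n}$, $\vb\in\R^m$, $1\le k<\mathrm{rank}(\mA)$, $p\ge0$ and
$\varepsilon,\delta\in(0,1)$ be given. With probability at least $1-1.6\delta$,
\begin{equation}\label{eq:main}
\norm{\xt-\vx_k}\le\frac{\gamma_k^{2p+1}}{\delta}
\left(\sqrt n\,\norm{\vx_k}+\sqrt k\,\frac{\norm{\vr}}{\sigma_k}\right).
\end{equation}
If $p$ satisfies \eqref{eq:p}, then on the same event
\begin{equation}\label{eq:res2}
\norm{\mA\xt-\vb}\le\norm{\mA\vx_k-\vb}+\frac{\varepsilon}{6}\,\norm{\vb},
\end{equation}
and, when $\vx_k\ne\zero$,
\begin{equation}\label{eq:rel2}
\frac{\norm{\xt-\vx_k}}{\norm{\vx_k}}\le\frac{1+\mu}{12}\,\varepsilon .
\end{equation}
In particular, \eqref{eq:res} holds, and so does \eqref{eq:rel} if $\mu\le15$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

We work in the singular bases. Put $q=2p+2$ and, splitting after row $k$,
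\[
\mG=\mV\tr\mS=\col{\mG_1}{\mG_2},\qquad
\vz=\mSig^{-1}\mU\tr\vb=\col{\vz_1}{\vz_2},\qquad\text{so that}\qquad
\vx_k=\mV\col{\vz_1}{\zero}.
\]
The matrix $\mG$ is Gaussian, so almost surely we may define
\[
\mT=\mG_2\mG_1^{-1},\qquad \mH=\mSig_{\rho-k}^{q}\,\mT\,\mSig_k^{-q}.
\]
Let $\mP$ be the orthogonal projector onto the range of
\[
\mSig^q\mG=\col{\mI}{\mH}\mSig_k^q\mG_1 .
\]

\begin{lemma}\label{lem:identity}
We have $\xt=\mV\mP\vz$, and
\begin{equation}\label{eq:identity}
\xt-\vx_k=\mV\left[\mP\col{\mH\tr\vz_2}{\zero}+(\mI-\mP)\col{\zero}{\mH\vz_1}\right].
\end{equation}
\end{lemma}
\begin{proof}
By Pythagoras,
$\norm{\At\vx-\vb}^2=\norm{\mQ\tr(\mA\vx-\vb)}^2+\norm{(\mI-\mQ\mQ\tr)\vb}^2$.
Since $\mQ$ has the same range as $(\mA\mA\tr)^p\mA\mS=\mU\mSig^{q-1}\mG$, the first
term vanishes exactly when
\[
\zero=\mG\tr\mSig^{q-1}\mU\tr(\mA\vx-\vb)=(\mSig^q\mG)\tr(\mV\tr\vx-\vz),
\]
that is, when $\mP\mV\tr\vx=\mP\vz$. Every solution has length at least $\norm{\mP\vz}$,
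and $\mV\mP\vz$ is a solution of that length. Hence $\xt=\mV\mP\vz$, and so
\begin{equation}\label{eq:split}
\xt-\vx_k=\mV\left[\mP\col{\zero}{\vz_2}-(\mI-\mP)\col{\vz_1}{\zero}\right].
\end{equation}
The range of $\mP$ is the graph of $\mH$, so
\[
\mP\col{\mH\tr\vz_2}{-\vz_2}=\zero,\qquad
(\mI-\mP)\col{\vz_1}{\mH\vz_1}=\zero .
\]
Adding these two zero vectors inside the bracket of \eqref{eq:split} gives
\eqref{eq:identity}.
\end{proof}

Orthogonal projectors do not increase length, so Lemma~\ref{lem:identity} gives
\begin{equation}\label{eq:two}
\norm{\xt-\vx_k}\le\norm{\mH\vz_1}+\norm{\mH\tr\vz_2}
\le\sigma_{k+1}^q\norm{\mT\va}+\sigma_k^{-q}\norm{\mT\tr\vc},
\end{equation}
where $\va=\mSig_k^{-q}\vz_1$ and
$\vc=\mSig_{\rho-k}^q\vz_2=\mSig_{\rho-k}^{q-1}\mU_{\rho-k}\tr\vb$.
Neither vector depends on $\mS$. By Lemma~\ref{lem:gauss} (with $\ell=\rho-k\le n$),
Eqn.~\eqref{eq:tail} and a union bound, with probability at least $1-1.6\delta$,
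\[
\norm{\mT\va}\le\frac{\sqrt n}{\delta}\norm{\va}
\le\frac{\sqrt n}{\delta}\,\sigma_k^{-q}\norm{\vx_k},
\qquad
\norm{\mT\tr\vc}\le\frac{\sqrt k}{\delta}\norm{\vc}
\le\frac{\sqrt k}{\delta}\,\sigma_{k+1}^{q-1}\norm{\vr}.
\]
Substituting in \eqref{eq:two} and using $\gamma_k\le1$ proves \eqref{eq:main}.

If $p$ satisfies \eqref{eq:p}, then \eqref{eq:main} implies
\[
\norm{\xt-\vx_k}\le\frac{\varepsilon}{12}
\left(\frac{\sigma_k}{\sigma_1}\norm{\vx_k}
+\frac{\sqrt k\,\sigma_{k+1}}{n\,\sigma_1^2}\norm{\vr}\right).
\]
Dividing by $\norm{\vx_k}$ gives \eqref{eq:rel2}. By \eqref{eq:basic}, each term in the
parentheses is at most $\norm{\vb}/\sigma_1$. Hence
$\norm{\mA(\xt-\vx_k)}\le\varepsilon\norm{\vb}/6$, and the triangle inequality gives
\eqref{eq:res2}. \qed

\medskip\noindent{\em Remark.}
Both Theorem~\ref{thm:main} and \cite[Theorem 5]{BM14} fix $\vb$ before $\mS$ is drawn,
and our event depends on $\vb$. The proof in~\cite{BM14} uses an event that does not, on
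which $\norm{\mT}\le4n/\delta$. On that event, the deterministic bound \eqref{eq:two}
together with \eqref{eq:p} and \eqref{eq:basic} gives \eqref{eq:res} for all $\vb$ at once.

\section{Lower Bound: A Condition on $\vb$ is Necessary}\label{sec:lower}

The algorithm lets a little of the $\vu_{k+1}$-component of $\vb$ into $\xt$, and this
contribution does not shrink with $\vx_k$. Part (a) below concludes that \eqref{eq:rel}
needs a hypothesis on $\vb$, whatever the matrix. Part (b) shows that the term $\mu$ in
\eqref{eq:rel2} has the right size.

\begin{theorem}\label{thm:lower}
Let $\vb=t\vu_k+\vu_{k+1}$ with $t>0$.
\begin{enumerate}\itemsep0pt
\item[(a)] For every $\mA$, $1\le k<\mathrm{rank}(\mA)$, $p\ge0$ and $C>0$,
\[
\Prob\bigl\{\norm{\xt-\vx_k}\le C\norm{\vx_k}\bigr\}\to0\qquad\text{as }t\to0 .
\]
\item[(b)] Let $1\le k<n\le m$, $p\ge1$, $\varepsilon\in(0,1)$, $\delta\in(0,0.1]$ and
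$\mu_0>0$. There are $\mA\in\R^{m\times n}$ and $t$ for which \eqref{eq:p} holds,
$\mu=\mu_0$, and, with probability at least $4\delta$,
\[
\frac{\norm{\xt-\vx_k}}{\norm{\vx_k}}\ge\frac{\mu}{500}\,\varepsilon .
\]
\end{enumerate}
In particular, for $\mu_0=700$ and $e^{-2n}\le\delta\le0.1$, Eqn.~\eqref{eq:rel} fails with
probability greater than $e^{-2n}+2.35\delta$.
\end{theorem}
\begin{proof}
Here $\norm{\vx_k}=t/\sigma_k$ and $\norm{\vr}=1$. The two terms in \eqref{eq:split} are
orthogonal, so the error is at least the length of the first. With $\ve_{k+1}$ denoting
the $(k+1)$th coordinate vector of $\R^\rho$, this reads
\begin{equation}\label{eq:low}
\frac{\norm{\xt-\vx_k}}{\norm{\vx_k}}\ge\frac{\norm{\mP\ve_{k+1}}}{\gamma_k\,t}.
\end{equation}
The numerator on the right does not depend on $t$. It is almost surely positive, because
row $k+1$ of $\mSig^q\mG$ is almost surely nonzero. This proves (a).

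For (b), take $\mA$ of rank $k+1$ with singular values $1,\dots,1,\gamma$, where
$\gamma^{2p}=\varepsilon\delta/(12n)$. Then \eqref{eq:p} holds with equality, and we choose
$t$ so that $\mu=\gamma\sqrt k/(nt)$ equals $\mu_0$. Now $\mH$ is a row vector, and the range
of $\mP$ is the hyperplane with normal $(-\mH,1)\tr$. With $h=\norm{\mH}$, this and
Lemma~\ref{lem:gauss} give
\[
\norm{\mP\ve_{k+1}}=\frac{h}{\sqrt{1+h^2}},\qquad h\sim\gamma^{2p+2}\chi_k/|g| .
\]
Since $\mathbb{E}e^{-8\chi_k^2}=17^{-k/2}$, Markov's inequality gives
$\Prob\{\chi_k\le\sqrt k/4\}\le(e/17)^{k/2}<0.4$. Since the density of $|g|$ is decreasing,
$\Prob\{|g|\le10\delta\}\ge10\delta\,\Prob\{|g|\le1\}\ge6.8\delta$. By independence, with
probability at least $0.6\cdot6.8\delta\ge4\delta$,
\[
h\ge\gamma^{2p+2}\frac{\sqrt k}{40\delta}=\frac{\gamma^2\varepsilon\sqrt k}{480\,n}.
\]
The right side is below $1/480$ and $h/\sqrt{1+h^2}$ is increasing, so on this event
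$\norm{\mP\ve_{k+1}}\ge\gamma^2\varepsilon\sqrt k/(500n)$. Substituting in \eqref{eq:low}
completes the proof.
\end{proof}

\section{Numerical Illustration}

The smallest case can be checked by hand. Take $\mA=\mathrm{diag}(2,1)$, $k=1$,
$\varepsilon=1/2$ and $\delta=0.1$. Then $p=5$ satisfies \eqref{eq:p}, and the success
probability claimed in~\cite{BM14} exceeds $0.74$. For $\vb=(2t,1)\tr$ with $t>0$ we have
$\mu=1/(8t)$ and
\[
\vx_k=\col{t}{0},\qquad
\xt=\frac{t+h}{1+h^2}\col{1}{h},\qquad
\norm{\xt-\vx_k}=|h|\sqrt{\frac{1+t^2}{1+h^2}},
\]
where $2^{12}h$, the ratio of the two entries of $\mS$, is a standard Cauchy variable.
For $t=10^{-2}$ we have $\mu=12.5$. Theorem~\ref{thm:main} then guarantees \eqref{eq:rel}
with probability $0.84$, and the true probability is about $0.98$. For $t=10^{-6}$,
Eqn.~\eqref{eq:rel} forces $|h|\le t$, which has probability at most
$\frac{2}{\pi}\cdot2^{12}\cdot10^{-6}<0.003$.

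\end{document}
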